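# A SHORT PROOF OF THE DEHLING–TAQQU THEOREM ON THE EMPIRICAL PROCESS OF LONG-RANGE DEPENDENT SEQUENCES

Claude

*Autonomous unpublished manuscript*

Suppose that the observations are $G(X_1),G(X_2),\dots$, where $G$ is measurable and $(X_j)$ is a stationary standard Gaussian sequence with covariances $k^{-D}L(k)$, $L$ slowly varying. Dehling and Taqqu proved that if the indicators $1\{G\le x\}$ have Hermite rank $m$ and $0<D<1/m$, then the normalized two-parameter empirical process converges weakly, in the sup-norm, to a Hermite process in $t$ multiplied by a function of $x$. We prove this theorem in the same generality without chaining. As in the original, the noncentral limit theorem for a single Hermite polynomial is taken as known. Uniformity in both parameters comes from one variance bound and the Fourier representation of an interval of integers. The argument also gives the uniform reduction principle in mean square.

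*Key words and phrases.* Empirical process, long-range dependence, Hermite polynomials, reduction principle, completion of sums.

## 1. Introduction

For independent observations, the two-parameter empirical process has fluctuations of order $\sqrt N$ and its limit is the Kiefer process. Dehling and Taqqu (1989) found that functions of a long-range dependent Gaussian sequence behave differently. The fluctuations are larger, and a single term of the Hermite expansion accounts for them at all levels and all times. The purpose of this paper is to give a short proof of their result.

Let $(X_j)_{j\ge1}$ be a stationary Gaussian sequence with $N(0,1)$ marginals and

$$r(k)=EX_1X_{k+1}=k^{-D}L(k),\qquad k\ge1, \tag{1.1}$$

where $0<D<1$ and $L$ is slowly varying at infinity and eventually positive. Write $\gamma$ for the $N(0,1)$ law and $H_0=1$, $H_1(s)=s$, $H_2(s)=s^2-1,\dots$ for the Hermite polynomials. Given a measurable function $G:\mathbf R\to\mathbf R$, put

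$$F(x)=\gamma\{G\le x\},\qquad J_q(x)=\int_{\{G\le x\}}H_q\,d\gamma,\qquad -\infty\le x\le+\infty .$$

Thus $J_0=F$, and each $J_q$ is bounded and right-continuous with left limits. We do not assume that $F$ is continuous.

**Definition.** The *Hermite rank* of the family $\{1\{G\le x\}-F(x):x\in\mathbf R\}$ is the least $m\ge1$ for which $J_m$ does not vanish identically.

We use the same classical results on the polynomial $H_m$ as Dehling and Taqqu do [Taqqu (1975, 1979), Dobrushin and Major (1979)]. If (1.1) holds with $0<D<1/m$, then

$$d_N^2:=\operatorname{Var}\sum_{j\le N}H_m(X_j)\sim\frac{2\,m!}{(1-mD)(2-mD)}\,N^{2-mD}L(N)^m \tag{1.2}$$

and

$$Z_{m,N}(t):=d_N^{-1}\sum_{j\le[Nt]}H_m(X_j)\longrightarrow Z_m(t) \tag{1.3}$$

weakly in $D[0,1]$ with the Skorohod topology. The limit $Z_m$ is the Hermite process of order $m$ and self-similarity index $1-mD/2$, normalized by $EZ_m(1)^2=1$. It has continuous paths. Neither (1.2) nor (1.3) involves $G$ or $x$.

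Let $\mathbf D=D([-\infty,+\infty]\times[0,1])$ carry the sup-norm and the $\sigma$-field generated by the open balls. Weak convergence in $\mathbf D$ means convergence of the expectations of all bounded, continuous, measurable functionals.

**THEOREM 1.1** [Dehling and Taqqu (1989)]. *Assume* (1.1). *Let $G$ be measurable, let the family $\{1\{G\le x\}-F(x)\}$ have Hermite rank $m$, and suppose that $0<D<1/m$. Then*

$$\xi_N(x,t):=d_N^{-1}\sum_{j\le[Nt]}\big(1\{G(X_j)\le x\}-F(x)\big)$$

*converges weakly in $\mathbf D$ to $J_m(x)Z_m(t)/m!$.*

The difficulty is to bound the tail of the Hermite expansion uniformly in $x$ and $t$. For an integer $p\ge0$, set

$$R_p(n,x)=\sum_{j\le n}\Big[1\{G(X_j)\le x\}-\sum_{q=0}^{p}\frac{J_q(x)}{q!}H_q(X_j)\Big],\qquad R_p^*(N)=\max_{n\le N}\,\sup_x|R_p(n,x)| .$$

The remainder is right-continuous in $x$ and vanishes at $x=\pm\infty$. The supremum may therefore be taken over rational $x$, and it is measurable. We shall deduce Theorem 1.1 from the following inequality, which requires neither stationarity nor (1.1). Throughout, $\|\cdot\|_2$ is the norm of $L^2(P)$.

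**THEOREM 1.2.** *Let $X_1,\dots,X_N$ be jointly Gaussian with $N(0,1)$ marginals, let $G$ be measurable and let $p\ge0$ be an integer. Then*

$$\|R_p^*(N)\|_2\le\Big[(1+\log 2N)^2+\sqrt{p+1}\,\Big]\sqrt{v_N},\qquad\text{where } v_N=\sum_{j,l\le N}|EX_jX_l|^{p+1}. \tag{1.4}$$

**Earlier work.** Dehling and Taqqu (1989, Section 3) bound $R_m^*(N)$ in probability in three stages. They first estimate the variance of an increment in terms of $F(y)-F(x)$ and $n/N$. They then chain in $x$ along nested partitions, to a depth that depends on $N$ and on the size of the deviation. Finally, they use stationarity and a second dyadic decomposition to take the maximum over $n$.

The later proofs known to us that cover all of Theorem 1.1 keep this plan. It is used by Buchsteiner (2015) for weighted norms, and by Buchsteiner (2018), together with higher-moment diagram bounds, for classes of functions. The martingale methods of Ho and Hsing (1996) and Wu (2003) apply to linear processes under smoothness assumptions. Among recent results, Düker, Ruiz-Medina and Zoubouloglou (2026) prove a reduction principle in a Hilbert norm. Milesis and Zheng (2026) prove a maximal inequality in $n$ with no logarithmic loss, for a single function and under a summability condition on the covariances.

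The proof below needs no increment estimate, no nested partitions and no union bound, and it treats $x$ and $n$ in the same step. It rests on the observation that the usual variance bound for a Hermite remainder is unaffected by factors of modulus one, whether they depend on the time or on the observation. Each of the cutoffs $j\le n$ and $G\le x$, with $x$ on a grid, is a superposition of such factors with logarithmic total weight. Under the hypotheses of Theorem 1.1, and with $p=m$, the ratio $v_N/d_N^2$ decays like a power of $N$, so the logarithms do no harm.

The tools are old. Removing a cutoff in this way is the method of completing sums, which goes back to Pólya and Vinogradov [see Iwaniec and Kowalski (2004), Chapter 12]. Bounding a distribution function through exponential sums is the idea of Erdős and Turán (1948). Maximal inequalities that use only second moments and lose a logarithm originate with Rademacher (1922) and Menchoff (1923), and Rio (2017, Chapter 7) gives one for empirical distribution functions of mixing sequences. The variance bound is the computation behind Taqqu's (1975) reduction principle, and the grid is the one used to prove the Glivenko–Cantelli theorem. What is offered here is their combination into a proof of (1.4), and hence of Theorem 1.1.

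**Structure of the paper.** Section 2 applies Theorem 1.2 to sequences satisfying (1.1) and recovers the uniform reduction principle with a rate. Theorem 1.2 is proved in Section 3, independently of Section 2. Section 4 completes the proof of Theorem 1.1.

## 2. Applications to rates in the reduction principle

Under the hypotheses of Theorem 1.1, the functions $J_1,\dots,J_{m-1}$ vanish. Hence

$$\sup_{x,t}\Big|\xi_N(x,t)-\frac{J_m(x)}{m!}Z_{m,N}(t)\Big|=\frac{R_m^*(N)}{d_N}. \tag{2.1}$$

**COROLLARY 1.** *Assume the hypotheses of Theorem* 1.1 *and let $0<\kappa<\min(D,1-mD)$. Then, as $N\to\infty$,*

$$E\big(R_m^*(N)/d_N\big)^2=O(N^{-\kappa}). \tag{2.2}$$

**PROOF.** Choose $a$ with $mD+\kappa<a<\min(1,(m+1)D)$. Recall that $L(k)$ and $1/L(k)$ are $O(k^\delta)$ for every $\delta>0$. Thus $|r(k)|^{m+1}=O(k^{-a})$ and, with $p=m$,

$$v_N\le2N\sum_{k=0}^{N-1}|r(k)|^{m+1}=O(N^{2-a}).$$

By (1.4) and (1.2), the left side of (2.2) is $O\big(N^{mD-a}L(N)^{-m}\log^4N\big)=O(N^{-\kappa})$. □

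**REMARK 1.** Chebyshev's inequality now gives

$$P\{R_m^*(N)>\varepsilon d_N\}\le CN^{-\kappa}\varepsilon^{-2},\qquad N\ge1,\quad 0<\varepsilon\le1,$$

where $C$ depends only on $r$, $m$ and $\kappa$. This contains Theorem 3.1 of Dehling and Taqqu (1989), in which the bound is $CN^{-\kappa}(1+\varepsilon^{-3})$ for some $\kappa>0$.

**REMARK 2.** Suppose that $(m+1)D<1$ and that $J_{m+1}(x)\ne0$ for some $x$. Then (2.2) holds for $0<\kappa<D$ and fails for $\kappa>D$. Indeed, by orthogonality,

$$ER_m(N,x)^2\ge\Big(\frac{J_{m+1}(x)}{(m+1)!}\Big)^2\operatorname{Var}\sum_{j\le N}H_{m+1}(X_j),$$

and by (1.2) the right side has order $d_N^2N^{-D}L(N)$.

Almost sure reduction is what one needs for laws of the iterated logarithm, as in Dehling and Taqqu (1988). It follows from (2.2) with an explicit rate.

**COROLLARY 2.** *Under the assumptions of Corollary* 1, *$R_m^*(N)/d_N=o(N^{-\kappa/2})$ almost surely.*

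**PROOF.** By (2.2) with a slightly larger exponent, the variables $2^{l\kappa}\big(R_m^*(2^l)/d_{2^l}\big)^2$ have geometrically decreasing expectations, so they tend to $0$ almost surely. For $2^{l-1}<N\le2^l$ we have $R_m^*(N)\le R_m^*(2^l)$, and $d_{2^l}/d_N$ stays bounded by (1.2). □

## 3. The uniform reduction inequality

In this section $X_1,\dots,X_N$, $G$, $p$ and $v_N$ are as in Theorem 1.2. We need two standard facts [see Nourdin and Peccati (2012), Sections 1.4 and 2.2]. The functions $h_q=H_q/\sqrt{q!}$ form an orthonormal basis of $L^2(\gamma)$, and

$$Eh_q(X_j)h_{q'}(X_l)=1\{q=q'\}\,(EX_jX_l)^q. \tag{3.1}$$

For a bounded measurable $f:\mathbf R\to\mathbf C$, let $a_q(f)=\int fh_q\,d\gamma$ and define, pointwise,

$$Qf=f-\sum_{q=0}^{p}a_q(f)h_q .$$

For a measurable set $A$, let

$$S(n,A)=\sum_{j\le n}Q1_A(X_j).$$

Then $S(n,\cdot)$ is finitely additive and $R_p(n,x)=S(n,\{G\le x\})$.

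**LEMMA 3.1.** *If $|f|\le1$ and $c_1,\dots,c_N$ are complex numbers of modulus $1$, then*

$$\Big\|\sum_{j\le N}c_j\,Qf(X_j)\Big\|_2\le\sqrt{v_N}.$$

**PROOF.** We have $Qf=\sum_{q>p}a_q(f)h_q$ in $L^2(\gamma)$, and $\sum_q|a_q(f)|^2\le1$. By (3.1),

$$\Big|E\,Qf(X_j)\overline{Qf(X_l)}\Big|=\Big|\sum_{q>p}|a_q(f)|^2(EX_jX_l)^q\Big|\le|EX_jX_l|^{p+1}.$$

Now sum over $j$ and $l$. □

**LEMMA 3.2.** *If $B_1\subset\dots\subset B_M$ are measurable subsets of $\mathbf R$, then*

$$\Big\|\max_{n\le N,\;k\le M}|S(n,B_k)|\Big\|_2\le(1+\log N)(1+\log M)\sqrt{v_N}.$$

**PROOF.** Write $e(\theta)=e^{2\pi i\theta}$ and $g_k(\theta)=\sum_{u=1}^ke(-u\theta)$. All integrals below are over $[-\frac12,\frac12]$. For positive integers $k$ and $l$,

$$1\{l\le k\}=\int g_k(\theta)e(l\theta)\,d\theta . \tag{3.2}$$

Summing the geometric progression gives $|g_k(\theta)|\le1/|\sin\pi\theta|\le1/(2|\theta|)$. Therefore

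$$\max_{k\le M}|g_k(\theta)|\le w_M(\theta):=\min\Big(M,\frac1{2|\theta|}\Big),\qquad\int w_M(\theta)\,d\theta=1+\log M. \tag{3.3}$$

Put $B_0=\varnothing$ and

$$f_\beta=\sum_{l\le M}e(l\beta)\,1_{B_l\setminus B_{l-1}},\qquad W(\alpha,\beta)=\sum_{j\le N}e(j\alpha)\,Qf_\beta(X_j).$$

The sets $B_l\setminus B_{l-1}$ are disjoint, so $|f_\beta|\le1$. By Lemma 3.1, $\|W(\alpha,\beta)\|_2\le\sqrt{v_N}$ for all $\alpha$ and $\beta$. Using (3.2) twice and the linearity of $Q$, we get

$$\begin{aligned}
S(n,B_k)&=\sum_{j\le N}\sum_{l\le M}1\{j\le n\}\,1\{l\le k\}\;Q1_{B_l\setminus B_{l-1}}(X_j)\\
&=\iint g_n(\alpha)g_k(\beta)\,W(\alpha,\beta)\,d\alpha\,d\beta .
\end{aligned}$$

Hence

$$\max_{n\le N,\;k\le M}|S(n,B_k)|\le\iint w_N(\alpha)w_M(\beta)\,|W(\alpha,\beta)|\,d\alpha\,d\beta .$$

Take $L^2$ norms and apply Minkowski's integral inequality and (3.3). □

**PROOF OF THEOREM 1.2.** Let $x_0=-\infty$, $x_N=+\infty$ and $x_k=\inf\{x:F(x)\ge k/N\}$ for $0<k<N$. Whether or not $F$ has jumps,

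$$\gamma\{G<x_k\}\le k/N\le\gamma\{G\le x_k\},\qquad 0\le k\le N. \tag{3.4}$$

Let $\mathcal B$ consist of the sets $\{G\le x_{k-1}\}$ and $\{G<x_k\}$, $1\le k\le N$. It has at most $2N$ members. They are preimages under $G$ of left half-lines, so they are totally ordered by inclusion.

Given $x\in\mathbf R$, choose $k$ with $x_{k-1}\le x<x_k$. Then

$$B:=\{G\le x_{k-1}\}\ \subset\ A:=\{G\le x\}\ \subset\ B':=\{G<x_k\},$$

where $B,B'\in\mathcal B$, and $\gamma(B'\setminus B)\le1/N$ by (3.4).

Put $K=\big(\sum_{q=0}^ph_q^2\big)^{1/2}$ and $V=N^{-1/2}\sum_{j\le N}K(X_j)$. If $U$ is any measurable set with $\gamma(U)\le1/N$, then $\sum_qa_q(1_U)^2\le1/N$. Since $1_U\ge0$, the Cauchy–Schwarz inequality gives

$$Q1_U\ge-\sum_{q=0}^pa_q(1_U)h_q\ge-N^{-1/2}K$$

at every point, and so $S(n,U)\ge-V$ for all $n\le N$. Taking $U=A\setminus B$ and $U=B'\setminus A$, we obtain

$$S(n,B)-V\le S(n,A)\le S(n,B')+V .$$

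As $V$ depends on neither $x$ nor $n$,

$$R_p^*(N)\le\max_{n\le N,\;B\in\mathcal B}|S(n,B)|+V .$$

By Lemma 3.2, the first term has norm at most $(1+\log2N)^2\sqrt{v_N}$. For the second, note that $\|K(X_j)\|_2=\sqrt{p+1}$, and that $v_N\ge N$ because of the diagonal terms. Thus $\|V\|_2\le\sqrt{(p+1)N}\le\sqrt{(p+1)v_N}$, and (1.4) follows. □

## 4. Proof of Theorem 1.1

Define $\Psi:D[0,1]\to\mathbf D$ by $\Psi(z)(x,t)=J_m(x)z(t)/m!$. The function $J_m$ is bounded, and Skorohod convergence to a continuous limit is uniform. Hence $\Psi$, as a map from the Skorohod topology to the sup-norm, is continuous at every continuous $z$. By (1.3) and the continuous mapping theorem, $\Psi(Z_{m,N})$ converges weakly to $\Psi(Z_m)$. By (2.1) and Corollary 1,

$$\sup_{x,t}\big|\xi_N(x,t)-\Psi(Z_{m,N})(x,t)\big|\longrightarrow0\quad\text{in probability}.$$

Slutsky's lemma shows that $\xi_N$ also converges weakly to $\Psi(Z_m)$.

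The nonseparability of $\mathbf D$ causes no difficulty. The continuous mapping theorem and Slutsky's lemma hold in arbitrary metric spaces when outer expectations are used [van der Vaart (1998), Theorems 18.11 and 18.10(iv)]. They give $E^*\varphi(\xi_N)\to E\varphi(\Psi(Z_m))$ for every bounded continuous $\varphi$ on $\mathbf D$. The distance from $\xi_N$ to a fixed element of $\mathbf D$ is a supremum over countably many points $(x,t)$, so $\xi_N$ is measurable for the ball $\sigma$-field. When $\varphi$ is measurable for that $\sigma$-field, the outer expectation is therefore an ordinary one, and this is the convergence asserted in Theorem 1.1. □
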